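\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Om}{\bm\Omega}
\newcommand{\bth}{\bm\theta}
\newcommand{\X}{\bm X}
\newcommand{\one}{\mathbf 1}
\newcommand{\nuF}{\nu_{\mathrm F}}
\newcommand{\nuo}{\nu_{\mathrm{op}}}
\newcommand{\ah}{\widehat\alpha}
\allowdisplaybreaks

\title{Behrens--Fisher problems for high-dimensional Gaussian data: exact randomized calibration at the Welch rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study exact tests for a linear combination of Gaussian mean vectors with unknown and unequal covariance matrices. The Scheff\'e--Bennett reduction gives exact tests, but keeps only the residual degrees of freedom of the smallest sample. We show that exactness does not require this loss. For the squared-norm statistic and at least eleven observations per sample, we construct a randomized test whose size is exactly $\alpha$ for all covariance matrices, dimensions and numbers of samples. Its power is within $O(1/\nu)$ of that of the known-covariance normal-reference test whenever the latter stays away from one, where $\nu$ is a trace version of the Welch degrees of freedom. For power averaged over a Gaussian distribution of local alternatives, the order $1/\nu$ is optimal among translation-invariant level-$\alpha$ tests at every covariance configuration. A second result calibrates an arbitrary statistic of the mean contrast exactly, with the accuracy of a Monte Carlo test whose number of draws is an operator version of the Welch degrees of freedom. It requires sample sizes of order $1/\min(\alpha,1-\alpha)$. All constants are free of the dimension and the spectrum, but are not tuned for numerical use.
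\end{abstract}

\section{Introduction}
The Behrens--Fisher problem asks for a comparison of normal means when the covariances are unknown and possibly different. Its classical solutions are of two kinds. The methods of \citet{Satt}, \citet{Welch} and \citet{James} use all residuals, but their size is only approximately $\alpha$. The reductions of \citet{Scheffe} and \citet{Bennett} have exact size, but retain only $\min(n_1,n_2)-1$ residuals. Scheff\'e proved that this number cannot be increased within his class of $t$ statistics; see also \citet{WangJia}. The same number appears in conservative solutions \citep{Mickey,Qiu,WangLiu}. \citet{Linnik} showed that, even in dimension one, an exact nonrandomized test based on the sufficient statistics cannot have a regular boundary. Randomized exact tests can be obtained from exponential-family densities \citep{Wijsman,Linnik}, but this approach needs nonsingular sample covariance matrices.

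For high-dimensional data, the squared norm of the mean contrast can be calibrated by a normal limit \citep{ChenQin}, by an estimated normal reference \citep{Zhang}, or by approximate randomization \citep{WangXu}. \citet{Wang} obtains finite-sample validity in every dimension by applying the rotation principle of \citet{Langsrud} to Bennett's residuals. That spherical test recovers the known-covariance local power when the smaller sample size tends to infinity. Wang notes that the discarded residuals may cost efficiency, and does not determine this cost. A recent preprint averages such $p$-values over residual bases and doubles the average to keep the level, at a first-order cost in power \citep{Adj}. The present paper asks how much power must be lost to unknown covariances, and whether exact size increases the loss.

To state the question, let $T$ be a statistic of the mean contrast and let $Q$ be a critical value computed from the residuals, possibly with randomization. Given $Q$, the test coincides with the known-covariance test at the \emph{attained level}
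\[
 \ah=\Pr\nolimits_0(T>Q\mid Q).
\]
The size is $\E\ah$, and the loss of power is governed by $\Var(\ah)$. If $\nu$ independent draws from the true null law were available, the Monte Carlo test of \citet{Dwass} would give
\begin{equation}\label{eq:goal}
 \E\ah=\alpha,\qquad \Var(\ah)\le C/\nu .
\end{equation}
Bennett's reduction supplies $\min_i n_i-1$ such draws. We obtain \eqref{eq:goal} with $\nu$ equal to a multivariate version of the Welch degrees of freedom, which may be arbitrarily larger.

All our results assume Gaussian samples and allow any dimension and any number of samples. Theorem~\ref{thm:any} treats every Borel statistic, provided that each sample has at least $\lceil4/\min(\alpha,1-\alpha)\rceil+7$ observations. Theorem~\ref{thm:norm} treats the squared norm with eleven observations per sample and a larger value $\nuF$ of the degrees of freedom. Theorem~\ref{thm:regret} shows that the resulting loss of average local power has order $1/\nuF$, and that no translation-invariant level-$\alpha$ test has a loss of smaller order at any covariance configuration. Exact size therefore costs at most a constant factor. In contrast, every test based on Bennett's reduction loses at least a constant multiple of $1/\min_i n_i$.

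The main step is a correction that makes an approximate test exact. We subtract an unbiased estimate of the size error, and use held-out residuals to shrink the result just enough to keep it in $[0,1]$ for every dataset. Estimating a size error by resampling is familiar from prepivoting \citep{Beran}, and our count of exceptional held-out blocks resembles the argument for the jackknife+ \citep{Barber}. The variance calculations use two conditionally independent reference draws, as in \citet{Wang}, together with standard Gaussian chaos expansions and integration by parts \citep{Janson,Nualart}.

Section~\ref{sec:cal} gives the model, the calibration theorems and the construction. Section~\ref{sec:power} treats power and optimality, and Section~\ref{sec:disc} discusses limitations. The proofs are in the appendices.

\section{Test statistic and calibration}\label{sec:cal}
\subsection{Normal reference and degrees of freedom}
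Consider $k\ge1$ independent samples of sizes $n_i=m_i+1\ge2$ from $N_p(\bm\mu_i,\bm\Sigma_i)$, with sample means $\bar{\bm Y}_i$ and sample covariance matrices $\bm S_i$. The $\bm\Sigma_i$ may be singular. For known nonzero $\gamma_i$, we test $H_0:\bth=\bm0$, where $\bth=\sum_i\gamma_i\bm\mu_i$. The two-sample problem has $k=2$ and $\gamma_1=-\gamma_2$. Write
\[
 \X_0=\sum_i\gamma_i\bar{\bm Y}_i\sim N(\bth,\Om),\qquad
 \Om=\sum_i\Om_i,\qquad \Om_i=\gamma_i^2\bm\Sigma_i/n_i,
\]
and assume $A=\tr(\Om^2)>0$. Scaled Helmert contrasts give $m_i$ residual vectors with law $N(\bm0,\Om_i)$ from sample $i$. All residuals and $\X_0$ are independent. A \emph{test} is a possibly randomized decision based on these vectors. Equivalently, it is invariant under translations of the samples that leave $\bth$ unchanged.

Put $\bm W_i=\Om^{-1/2}\Om_i\Om^{-1/2}$ on the range of $\Om$, so that $\sum_i\bm W_i=\bm I$, and define
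\begin{equation}\label{eq:df}
 \nuo=\Big\|\sum_i\bm W_i^2/m_i\Big\|_{\mathrm{op}}^{-1},\qquad
 \nuF=\frac{\tr(\Om^2)}{\sum_i\tr(\Om_i^2)/m_i}.
\end{equation}
For $p=1$, both are the Welch--Satterthwaite degrees of freedom. They also agree when the covariances are proportional. Since $\bm W_i^2\preceq\bm W_i$ and $\tr(\Om_i^2)\le\tr(\bm W_i^2\Om^2)$, we always have $\min_i m_i\le\nuo\le\nuF$.

Let $T:\R^p\to\R$ be a Borel function. To break ties, use the score $Z=(T(\X_0),U)$, where $U$ is an independent uniform variable and $[-\infty,\infty]\times[0,1]$ is ordered lexicographically. Denote its extreme points by $\pm\infty$. Let $P$ be the null law of $Z$ and put $G(z)=P(Z>z)$. This function takes every value in $[0,1]$. The \emph{oracle} test rejects when $Z>q$, where $G(q)=\alpha$, and has power $\beta^*(\bth)$.

A \emph{randomized critical value} is a score $Q$ drawn, independently of $Z$, from a distribution determined by $\bm S_1,\ldots,\bm S_k$. The corresponding test rejects when $Z>Q$, and $\ah=G(Q)$. Throughout, $\alpha\in(0,1)$ and $a=\min(\alpha,1-\alpha)$. Positive constants $c,C$ depend only on $\alpha$ unless stated otherwise.

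\subsection{Exact reference calibration}
\begin{theorem}[Arbitrary statistic]\label{thm:any}
Let $T$ be any Borel function, and suppose $n_i\ge\lceil4/a\rceil+7$ for every $i$. There is a randomized critical value such that, for all covariance matrices with $A>0$,
\[
 \E\ah=\alpha,\qquad \Var(\ah)\le C/\nuo .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cal}.\end{proof}

\begin{theorem}[Squared norm]\label{thm:norm}
Let $T(\bm x)=\|\bm x\|^2$, and suppose $n_i\ge11$ for every $i$. There is a randomized critical value such that, for all covariance matrices with $A>0$,
\[
 \E\ah=\alpha,\qquad \Var(\ah)\le C/\nuF .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:cal}.\end{proof}

The constants do not depend on $T$, $p$, $k$ or the sample sizes. In both theorems, $\{\bm\vartheta:(T(\X_0-\bm\vartheta),U)\le Q\}$ covers $\bth$ with probability exactly $1-\alpha$. This gives confidence balls for the squared norm and simultaneous intervals for the maximum norm. The critical value is $\pm\infty$ with probability at most $C/\nuo$ and $C/\nuF$, respectively.

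\subsection{Construction}\label{sec:con}
Take $J=\lceil4/a\rceil$ for Theorem~\ref{thm:any} and $J=4$ for Theorem~\ref{thm:norm}. Put $\eta=a/32$. First apply an independent Haar rotation to the residual columns of each sample. This preserves their joint law and makes the conditional law of $Q$ a function of the $\bm S_i$.

\paragraph{Block references.}
Form $J+6$ disjoint blocks, each containing $\ell_i=\lfloor m_i/(J+6)\rfloor\ge m_i/\{2(J+6)\}$ residuals from sample $i$. For a block with $p\times\ell_i$ residual matrices $\bm V_i$, its \emph{reference} is the conditional law of
\begin{equation}\label{eq:ref}
 \Big(T\Big(\sum_i\bm V_i\bm u_i\Big),U\Big),
\end{equation}
where the $\bm u_i$ are independent and uniform on the unit spheres of $\R^{\ell_i}$. Given the $\bm u_i$, the sum is $N(\bm0,\Om)$. The references are therefore independent, identically distributed and unbiased for $P$. Call six of them the pilot references $\widetilde P_1,\ldots,\widetilde P_6$, and the others the working references $P_1,\ldots,P_J$. We write $P_rf=\int f\,dP_r$.

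\paragraph{Preliminary test.}
For $j=1,2,3$, take the least point $z$ with $\widetilde P_j(Z>z)=u$, and let $z(u)$ be the median of these three points. Put $R=\{Z>z(\alpha)\}$. For distinct working blocks $s,t$, let
\[
 d=\alpha-P_s(R).
\]
For $j=4,5,6$, move from $z(\alpha)$ towards $z(\alpha+\eta)$ if $d\ge0$, and towards $z(\alpha-\eta)$ otherwise. Stop when the interval traversed has $\widetilde P_j$-mass $2|d|$, or on reaching that endpoint. Let $z'$ be the median of the three stopping points, and let $I$ be the interval between $z(\alpha)$ and $z'$. Define
\begin{equation}\label{eq:psi}
 \psi_{st}(z)=(1-\zeta)\one\{z>z(\alpha)\}+\zeta\one\{z>z'\},\qquad
 \zeta=\Big(1-\frac{P_t(I)}{4|d|}\Big)_+,
\end{equation}
with $\zeta=0$ if $d=0$. Thus block $s$ estimates the error of the pilot level, and block $t$ checks the mass of the interval used to correct it.

For a triple $\tau$ of working blocks, let $\Delta_\tau$ be the average of $P_r\psi_{st}-\alpha$ over the six orderings $(r,s,t)$ of $\tau$. Let $\psi_r$ be the average of $\psi_{st}$ over ordered pairs not containing $r$, and put
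\[
 g_r=P_r\psi_r,\qquad M_r=\max_{\tau\not\ni r}|\Delta_\tau|,\qquad
 w_r^0=(1-8M_r/a)_+ .
\]

\paragraph{Exact correction.}
For weights $w_r\in[0,1]$ that do not involve block $r$, set
\begin{equation}\label{eq:phi}
 \varphi(z)=\alpha+\frac1J\sum_{r=1}^Jw_r\{\psi_r(z)-g_r\}.
\end{equation}
For Theorem~\ref{thm:any}, take $w_r=w_r^0$. We shall show that the nondecreasing function $\varphi$ then takes values in $[0,1]$. It defines the law of $Q$ through $\Pr(Q<z\mid\text{blocks})=\varphi(z)$.

For Theorem~\ref{thm:norm}, two further factors are needed. Let $t_j$ be the first coordinate of $z(\alpha+j\eta)$ and put $b=\min(t_1-t_2,\,t_{-2}-t_{-1})$. If $b=0$, take $w_r=0$. Otherwise, rescale a fixed smooth step to obtain $H_+$, which increases from zero to one on $[t_2,t_1]$, and $H_-$, which does so on $[t_{-1},t_{-2}]$. Viewed as functions of the score, they satisfy $H_-\le\psi_{st}\le H_+$. Let $\chi_r$ indicate that $|P_sH_\pm-\alpha|\le3\eta$ for both signs and all $s\ne r$. Let $\bm x_i$ and $\bm y_i$ be the first residuals of sample $i$ in blocks $r+1$ and $r+2$, modulo four. Define
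\begin{gather}
 D_{ij}=(\bm x_i^\top\bm y_j)^2,\qquad
 \Lambda_r=\sum_i\frac1{m_i}\Big\{\frac{D_{ii}}{b^2}+\frac{(\sum_jD_{ij})^2}{b^4}\Big\},\label{eq:Lambda}\\
 w_r=w_r^0\chi_r(1-L\Lambda_r)_+,\notag
\end{gather}
where $L$ is a sufficiently large constant depending only on $\alpha$. Finally, average \eqref{eq:phi} over independent Haar rotations of the $4\ell_i$ working residuals of each sample. This average defines the law of $Q$.

\section{Power and optimality}\label{sec:power}
Since $\E\ah=\alpha$, the first-order effect of the random level on power vanishes.

\begin{cor}[Comparison with oracle power]\label{cor:power}
Let $\beta(\bth)=\Pr_{\bth}(Z>Q)$.
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:any}, suppose that, for some numbers $K_1,K_2$ and all $z$,
\begin{equation}\label{eq:roc}
 \big|\Pr\nolimits_{\bth}(Z>z)-\beta^*(\bth)-K_1\{G(z)-\alpha\}\big|\le K_2\{G(z)-\alpha\}^2.
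\end{equation}
Then $|\beta(\bth)-\beta^*(\bth)|\le CK_2/\nuo$.
\item[(ii)] The test in Theorem~\ref{thm:norm} is unbiased. For every $\beta_0<1$,
\[
 \sup_{\bth:\,\beta^*(\bth)\le\beta_0}|\beta(\bth)-\beta^*(\bth)|\le\frac{C_{\alpha,\beta_0}}{\nuF},
 \qquad
 \sup_{\bth\in\R^p}|\beta(\bth)-\beta^*(\bth)|\le C\nuF^{-1/4}.
\]
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

A competing test may beat the squared-norm oracle in one direction at the expense of others. To compare all tests, we average over
\[
 \pi_{\Om}=N\{\bm0,\ \omega\Om^2(\bm I-\omega\Om)^{-1}\},\qquad \omega=1/(2\sqrt A).
\]
These alternatives are on the usual local scale, because $\sqrt A/2\le\E_{\pi_{\Om}}\|\bth\|^2\le\sqrt A$. Under this mixture, $\X_0$ has covariance $\Om(\bm I-\omega\Om)^{-1}$, and its likelihood ratio is proportional to $\exp(\omega\|\X_0\|^2/2)$. The squared-norm oracle is therefore the Neyman--Pearson test. For a test $\phi$ with power function $\beta_\phi$, define the \emph{regret}
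\[
 \mathcal R(\phi)=\int\{\beta^*(\bth)-\beta_\phi(\bth)\}\,\pi_{\Om}(d\bth).
\]

\begin{theorem}[The cost of unknown covariances]\label{thm:regret}
Let $T(\bm x)=\|\bm x\|^2$. If a test $\phi$ has null rejection probability at most $\alpha$ for all covariance matrices, then
\[
 \mathcal R(\phi)\ge c/\nuF
\]
at every covariance configuration with $A>0$. If all $n_i\ge11$, the exact test of Theorem~\ref{thm:norm} has $\mathcal R\le C/\nuF$ at every such configuration.
\end{theorem}
\begin{proof}See Appendix~\ref{app:power}.\end{proof}

The lower bound applies even to a test designed for the particular covariances at which it is evaluated. With eleven observations per sample, vanishing regret is thus possible if and only if $\nuF\to\infty$.

\begin{cor}[The cost of Bennett's reduction]\label{cor:bennett}
Put $m=\min_im_i$, and let $\X_j$, $1\le j\le m$, be the sum of the $j$th residuals of the $k$ samples. Every level-$\alpha$ test based on $\X_0,\ldots,\X_m$ has regret at least $c/m$ at every configuration with $A>0$. This includes the spherical test of \citet{Wang}.
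\end{cor}
\begin{proof}
These vectors follow our model with $k=1$, for which $\nuF=m$. Apply Theorem~\ref{thm:regret}.
\end{proof}

For example, take two samples with $n_1=11$, $n_2\to\infty$ and $\tr(\Om_1^2)=o\{\tr(\Om_2^2)\}$. The regret of the new test tends to zero, while that of every test in Corollary~\ref{cor:bennett} stays bounded below. With $k$ samples of size eleven and equal $\Om_i$, the reduction keeps ten degrees of freedom, whereas $\nuF=10k$. Both conclusions hold in every dimension and for every spectrum.

\section{Discussion}\label{sec:disc}
The smallest sample size limits the Scheff\'e--Bennett reduction, but it does not determine the accuracy of exact inference. For the squared norm and samples of at least eleven, that accuracy is determined up to constants by $\nuF$. No consistent estimate of a covariance matrix is required.

The results concern what is attainable, and we do not claim that the construction improves on existing tests at ordinary sample sizes. Its constants are large, and the sample-size requirements are not claimed to be minimal. At $\alpha=0.05$, Theorem~\ref{thm:any} requires $n_i\ge87$. The test is randomized and may have an infinite critical value. At fixed sample sizes, its power therefore need not tend to one as $\|\bth\|\to\infty$. Exactness uses Gaussian sampling. It remains open whether the optimal order can be obtained with a critical value that is always finite.

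\appendix
\section{Variance of the block references}\label{app:var}
Call a score $z$ \emph{central} if $|G(z)-\alpha|\le a/2$. We shall verify that
\begin{equation}\label{eq:V}
 \Var\{P_r(I)\}\le v\{P(I)+v\}
\end{equation}
for intervals $I$ with central endpoints and for upper half-lines with a central endpoint.

Take two independent sets of directions $(\bm u_i)$ and $(\bm u_i')$ in \eqref{eq:ref}, giving sums $\X$ and $\X'$. Put $\rho_i=\bm u_i^\top\bm u_i'$. These variables are independent and symmetric, with $\E\rho_i^2=1/\ell_i$ and $\E\rho_i^4\le3/\ell_i^2$. Given the directions, $\X,\X'$ are jointly Gaussian with marginal covariance $\Om$ and cross-covariance $\bm K=\sum_i\rho_i\Om_i$. Hence, for $f(\bm x)=\Pr\{(T(\bm x),U)\in I\}$,
\begin{equation}\label{eq:two}
 \Var\{P_r(I)\}=\E\Cov\{f(\X),f(\X')\mid\rho_1,\ldots,\rho_k\}.
\end{equation}

\begin{lem}\label{lem:op}
For every Borel $T$, \eqref{eq:V} holds with $v=2(J+6)/\nuo$.
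\end{lem}
\begin{proof}
Expand $f$ in the Gaussian chaoses of $\Om^{-1/2}\X$, with symmetric kernels $f_n$. Then $\Var f(\X)=\sum_{n\ge1}n!\|f_n\|^2\le P(I)$. Put $\bm B=\sum_i\rho_i\bm W_i$, a symmetric contraction. The conditional covariance in \eqref{eq:two} is $\sum_{n\ge1}n!\langle f_n,\bm B^{\otimes n}f_n\rangle$. The first term has expectation zero. For $n\ge2$, let $\bm B_{(j)}$ denote the action of $\bm B$ on the $j$th index. By Cauchy--Schwarz and the symmetry of $f_n$,
\[
 \langle f_n,\bm B^{\otimes n}f_n\rangle
 \le\|\bm B_{(1)}f_n\|\,\|\bm B_{(2)}f_n\|=\langle f_n,\bm B_{(1)}^2f_n\rangle .
\]
Finally, $\E\bm B^2=\sum_i\bm W_i^2/\ell_i\preceq v\bm I$.
\end{proof}

For the squared norm we use two standard facts about a nonzero polynomial $\Pi$ of degree at most $n$ in a standard Gaussian vector $\bm\xi$. First, for finite $l$, hypercontractivity gives $\|\Pi\|_l\le C_{n,l}\|\Pi\|_2$ and $\|\nabla\Pi\|_l\le C_{n,l}\Var(\Pi)^{1/2}$ \citep[Chapter~5]{Janson}. Second, by \citet[Theorem~8]{CW},
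\begin{equation}\label{eq:CW}
 \Pr(|\Pi|\le\varepsilon\|\Pi\|_2)\le C_n\varepsilon^{1/n}.
\end{equation}

\begin{lem}[Regularity away from the lower tail]\label{lem:reg}
Let $T=\|\bth+\Om^{1/2}\bm\xi\|^2$ have variance one and distribution function $F$. Put $\Gamma=\|\nabla_{\bm\xi}T\|^2$, and fix $a_0>0$. If $F(t)\ge a_0$, then
\[
 \E(\Gamma^{-l};\,T\ge t)\le C_l\quad(l\ge1),\qquad |F'(s)|+|F''(s)|\le C\quad(s\ge t-c).
\]
If also $F(t)\le1-a_0$, then $F'(s)\ge c$ for $|s-t|\le c$. Here the constants depend only on $a_0$ and $l$.
\end{lem}
\begin{proof}
In an eigenbasis of $\Om$, write $X_j=\theta_j+\sqrt{\lambda_j}\xi_j$, so that $\Gamma=4\sum_j\lambda_jX_j^2$. For small $\varepsilon$, split $T=T_1+T_2$, where $T_2$ contains the indices with $\lambda_j\le\sqrt\varepsilon$. Let $\sigma^2$ be the sum of $\lambda_j\theta_j^2+\lambda_j^2$ over these indices. Then $\Var(T_2)\le4\sigma^2$, and $\Gamma\le4\varepsilon$ implies $T_1\le\sqrt\varepsilon$.

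Suppose first that $\sigma^2\ge\sqrt\varepsilon$. Taking the product over the indices in $T_2$,
\[
 \E e^{-\Gamma/(4\varepsilon)}\le\prod_j(1+2\lambda_j^2/\varepsilon)^{-1/2}
 \exp\Big(-\frac{\lambda_j\theta_j^2}{\varepsilon+2\lambda_j^2}\Big)\le e^{-\sigma^2/(3\varepsilon)}.
\]
Thus $\Pr(\Gamma\le4\varepsilon)\le\exp\{1-1/(3\sqrt\varepsilon)\}$.

Suppose next that $\sigma^2<\sqrt\varepsilon$. By \eqref{eq:CW}, there is $c_0>0$, depending only on $a_0$, with $\Pr(|T-\E T_2|\le c_0)\le a_0/3$. Since $T\ge T_2$, Chebyshev's inequality gives $\Pr(T<\E T_2-c_0)\le a_0/3$ for small $\varepsilon$. Therefore $t>\E T_2+c_0$. The event $\{\Gamma\le4\varepsilon,\ T\ge t\}$ now forces $T_2-\E T_2>c_0/2$. By hypercontractivity, its probability is at most $C_l\varepsilon^l$ for every $l$. The two cases prove the negative-moment bound.

For a weight $Y$, define
\[
 \mathcal DY=\frac Y\Gamma\{\langle\bm\xi,\nabla T\rangle-\tr\nabla^2T\}
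 -\Big\langle\nabla T,\nabla\frac Y\Gamma\Big\rangle .
\]
The expression in braces has $L^2$ norm at most two. If $Y=\Pi/\Gamma^j$, then $\mathcal DY=\Pi_1/\Gamma^{j+2}$ for a polynomial with $\|\Pi_1\|_2\le C\|\Pi\|_2$, where $C$ depends only on $j$ and the degree of $\Pi$. For each fixed $\Om$, $\Gamma$ is bounded away from zero on $\{T\ge t\}$. Gaussian integration by parts therefore gives $\E\{h'(T)Y\}=\E\{h(T)\mathcal DY\}$ for smooth $h$ with bounded derivative that vanish below $t$. Equivalently,
\[
 F'(s)\,\E(Y\mid T=s)=\E(\mathcal DY;\,T>s),\qquad s>t.
\]
The choices $Y=1$, $Y=\mathcal D1$ and $Y=\Gamma$ show that $F'(s)$, $|F''(s)|$ and $F'(s)\E(\Gamma\mid T=s)$ are at most $C$.

By the coarea formula, $F'(s)\E(\Gamma^{1/2}\mid T=s)$ is the Gaussian perimeter of $\{T\le s\}$. The Gaussian isoperimetric inequality \citep{Borell} bounds it below by the standard normal density at $\Phi^{-1}\{F(s)\}$. By Cauchy--Schwarz, its square is at most $CF'(s)$. This gives the lower bound on $F'$. Finally, \eqref{eq:CW} gives $|F(s)-F(t)|<a_0/2$ for $|s-t|\le 2c$, so the same arguments with $a_0/2$ cover the stated ranges of $s$.
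\end{proof}

\begin{lem}\label{lem:F}
For $T(\bm x)=\|\bm x\|^2$ and $J=4$, \eqref{eq:V} holds with $v=C/\nuF$.
\end{lem}
\begin{proof}
Scale so that $A=1$, and put $\kappa=\|\bm K\|_{\mathrm F}$. The moments of the $\rho_i$ give $\E\kappa^2\le C/\nuF$ and $\E\kappa^4\le C/\nuF^2$. Fix the $\rho_i$ and write $T=\|\X\|^2$, $T'=\|\X'\|^2$. These variables have no atoms, so $I$ may be regarded as a real interval with left endpoint $t$. By \eqref{eq:two}, it suffices to prove
\begin{equation}\label{eq:cov}
 \Cov\{\one_I(T),\one_I(T')\}\le C\{\kappa^2P(I)+\kappa^4\}.
\end{equation}
This is immediate if $\kappa=0$ or $\kappa\ge1/2$. Otherwise put $\delta=\kappa^4$. Choose a smooth $h$ with $0\le h\le\one_I$ and $\|h^{(j)}\|_\infty\le C_j\delta^{-j}$, equal to one at distance greater than $\delta$ from the complement of $I$. By Lemma~\ref{lem:reg}, replacing $\one_I$ with $h$ changes the covariance by at most $C\delta$.

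Let $H(s)=\int_{-\infty}^sh$. Then $\|H(T)\|_4\le CP(I)$. For a bounded interval, this follows from the lower bound on the density. For a half-line, it follows from $|t-\E T|\le C$ and $P(I)\ge a/2$.

Replace the cross-covariance by $s\bm K$, $0\le s\le1$. Since $h(T)$ is even in $\X$, the covariance of $h(T)$ and $h(T')$ and its first derivative in $s$ vanish at $s=0$. Gaussian interpolation gives the second derivative
\begin{align*}
 \E\big[&4h'(T)h'(T')\kappa^2+8h''(T)h'(T')\|\bm K\X\|^2\\
 &+8h'(T)h''(T')\|\bm K\X'\|^2+16h''(T)h''(T')(\X^\top\bm K\X')^2\big].
\end{align*}
Both $\bm K\X$ and $\X^\top\bm K\X'$ have $L^2$ norm at most $C\kappa$. Each term therefore has the form
\[
 \Theta(i,j,Y)=\E\{H^{(i)}(T)H^{(j)}(T')Y\},\qquad i+j\le6,
\]
with a polynomial weight satisfying $\|Y\|_2\le C\kappa^2$.

Represent $(\X,\X')$ as a linear function of a standard Gaussian vector, and put $\Gamma'=\|\nabla T'\|^2$. Then $\langle\nabla T,\nabla T'\rangle=4s\X^\top\bm K\X'$. For $i\ge1$, integration by parts gives
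\[
 \Theta(i,j,Y)=\Theta(i-1,j,\mathcal DY)
 -\Theta\big(i-1,j+1,Y\langle\nabla T,\nabla T'\rangle/\Gamma\big).
\]
If $i=0$ and $j\ge1$, use the same identity with $T$ and $T'$ interchanged. All weights remain polynomials divided by powers of $\Gamma$ and $\Gamma'$. The first term lowers $i+j$. The second preserves $i+j$ and multiplies the norm of the numerator by at most $C\kappa$. Every integrand vanishes unless $T,T'\ge t$, so Lemma~\ref{lem:reg} controls the denominators.

Iterate until $i=j=0$ or the second term has been chosen $22$ times. This takes at most $28$ steps. Terms of the first kind are at most $C\kappa^2\|H(T)\|_4^2\le C\kappa^2P(I)$. Terms of the second kind are at most $C\kappa^{24}\delta^{-5}=C\kappa^4$. Integrating twice in $s$ proves \eqref{eq:cov}.
\end{proof}

\section{Exact calibration: proofs}\label{app:cal}
\subsection{Accuracy of the preliminary test}
\begin{lem}\label{lem:pre}
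Suppose \eqref{eq:V} holds. Let $\mathcal G$ be the event that $|G\{z(\alpha+j\eta)\}-\alpha-j\eta|\le\eta/4$ for all integers $|j|\le2$. Then $\Pr(\mathcal G^c)\le Cv$, $\E|\Delta_\tau|\le Cv$, and
\begin{equation}\label{eq:second}
 \E\big[(1-\zeta)\{G(z(\alpha))-\alpha\}^2+\zeta\{G(z')-\alpha\}^2\big]\le Cv.
\end{equation}
\end{lem}
\begin{proof}
We may assume $0<v\le1$.

\emph{Pilot quantiles.} Let $|u-\alpha|\le2\eta$ and $0<x\le a/4$. Suppose the level-$u$ point of $\widetilde P_j$ has true tail probability above $u+x$. Then $\widetilde P_j$ gives mass at most $u$ to a fixed half-line of true mass $u+x$. By \eqref{eq:V}, this has probability at most $2v/x^2$. The opposite deviation is treated in the same way. A median deviates only if two of the three independent points deviate. Hence
\[
 \Pr[|G\{z(u)\}-u|>x]\le C(v/x^2)^2 .
\]
It follows that $\Pr(\mathcal G^c)\le Cv$ and $\E\{P(R)-\alpha\}^2\le Cv$. Another application of \eqref{eq:V}, on $\mathcal G$, gives $\E d^2\le Cv$.

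\emph{The correcting interval.} Put $e=2|d|$, $\bar e=e+v$ and $\mu=P(I)$. The event $\mathcal G^c\cup\{\bar e>\eta/8\}$ has probability at most $Cv$. All quantities to be estimated are bounded, so we may discard it. Condition on the first three pilot blocks and on block $s$.

On either side of $z(\alpha)$, the permitted range has true mass at least $\eta/2\ge4\bar e$, and all its points are central. Let $0<x\le3\bar e$. If the interval selected by $\widetilde P_j$ has true mass above $e+x$, then $\widetilde P_j$ gives mass at most $e$ to a fixed interval of true mass $e+x$. If its true mass is below $e-x$, then $\widetilde P_j$ gives mass at least $e$ to a fixed interval of true mass $e-x$. Taking the median gives $\Pr(|\mu-e|>x)\le C(v\bar e/x^2)^2$. Therefore
\begin{equation}\label{eq:mu}
 \E\{(\mu-e)^2;\,\mu\le4\bar e\}\le Cv\bar e,\qquad \Pr(\mu>4\bar e)\le Cv/\bar e.
\end{equation}
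On $\mu>4\bar e$, Chebyshev's inequality also gives
\begin{equation}\label{eq:long}
 \Pr(\zeta>0\mid I)\le\Pr\{P_t(I)<\mu/2\mid I\}\le8v/\mu .
\end{equation}
Thus $\E(\zeta\mu^2)\le16\bar e^2+8v$. Since $|G(z')-G(z(\alpha))|=\mu$, removing the conditioning proves \eqref{eq:second}.

\emph{The symmetrized error.} For $d\ne0$, put $y_r=P_r(I)/e$. By \eqref{eq:psi},
\[
 P_r\psi_{st}-\alpha=P_r(R)-P_s(R)+d\{y_r(2-y_t)_+-1\},
\]
where the last term is absent if $d=0$. The differences $P_r(R)-P_s(R)$ cancel over the six orderings. Hence $\Delta_\tau$ is an average of three terms, each distributed as $dN$, where
\[
 N=\tfrac12\{y_r(2-y_t)_++y_t(2-y_r)_+\}-1 .
\]
If $y_r,y_t\le2$, then $N=-(1-y_r)(1-y_t)$. In all cases,
\begin{equation}\label{eq:N}
 |N|\le C\{(y_r-1)^2+(y_t-1)^2\},\qquad
 |N|\le1+y_r\one\{y_t<2\}+y_t\one\{y_r<2\}.
\end{equation}
In particular, $|dN|\le2$. Condition as before. Given $I$, the masses $P_r(I)$ and $P_t(I)$ are independent with mean $\mu$. There are three cases.

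If $\mu\le4\bar e$ and $e\ge v$, the first inequality in \eqref{eq:N} gives $\E(|dN|\mid I)\le C\{(\mu-e)^2+v\bar e\}/e$. By \eqref{eq:mu}, this case contributes at most $Cv$. If $\mu\le4\bar e$ and $e<v$, the second inequality gives $\E(|dN|\mid I)\le|d|+\mu\le9v$. If $\mu>4\bar e$, the second inequality and \eqref{eq:long} give $\E(|dN|\mid I)\le|d|+8v$. By \eqref{eq:mu}, this case also contributes at most $Cv$.
\end{proof}

\subsection{Exact size}
\begin{proof}[Proof of Theorem~\ref{thm:any}]
We first show that, for every dataset,
\begin{equation}\label{eq:range}
 \frac1J\sum_rw_rg_r\le\alpha,\qquad \frac1J\sum_rw_r(1-g_r)\le1-\alpha .
\end{equation}
Put $M=\max_\tau|\Delta_\tau|$ and $w=(1-8M/a)_+$. The average of the $g_r-\alpha$ equals the average of the $\Delta_\tau$, so
\begin{equation}\label{eq:mean}
 \Big|\frac1J\sum_rg_r-\alpha\Big|\le M .
\end{equation}
If $r$ lies outside a maximizing triple, then $M_r=M$ and $w_r=w$. At most three indices remain, and $3/J\le3a/4$. Consequently,
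\[
 \frac1J\sum_rw_rg_r\le w(\alpha+M)+(1-w)\frac{3a}4
 \le\alpha+wM-(1-w)\frac a4\le\alpha .
\]
The last step holds because either $w=0$ or $(1-w)a/4=2M$. The same argument applies to $1-g_r$ and $1-\alpha$. This proves \eqref{eq:range}.

Each $\psi_r$ is a mixture of indicators of upper half-lines. With probability $w_r/J$, draw $Q$ from the mixing distribution of $\psi_r$. Give the points $-\infty$ and $+\infty$ the respective probabilities
\[
 \alpha-\frac1J\sum_rw_rg_r,\qquad 1-\alpha-\frac1J\sum_rw_r(1-g_r).
\]
These masses are nonnegative by \eqref{eq:range}, and the total mass is one. The conditional rejection probability is \eqref{eq:phi}.

The pair $(w_r,\psi_r)$ is independent of $P_r$, and $\E P_r=P$. Therefore
\[
 \E\ah=\E(P\varphi)=\alpha+\frac1J\sum_r\E\{w_r(P\psi_r-P_r\psi_r)\}=\alpha .
\]
The two infinite points have total mass $J^{-1}\sum_r(1-w_r)$. By \eqref{eq:second},
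\begin{equation}\label{eq:final}
 \Var(\ah)\le Cv+\frac1J\sum_r\E(1-w_r).
\end{equation}
Finally, $\E(1-w_r^0)\le(8/a)\sum_\tau\E|\Delta_\tau|\le Cv$ by Lemma~\ref{lem:pre}. Lemma~\ref{lem:op} completes the proof.
\end{proof}

With four working blocks, the three exceptional indices are no longer a small fraction. We control them through $\Lambda_r$. Fix the pilot blocks, with $b>0$, and fix arbitrary $p\times4\ell_i$ matrices $\bm R_i$ of working residuals. A subscript $O$ refers to replacing each $\bm R_i$ by $\bm R_i\bm O_i$, with independent Haar orthogonal matrices $\bm O_i$. Put $\bar D_{ij}=\E_OD_{ij}$, and define $\bar\Lambda$ by \eqref{eq:Lambda} with $\bar D_{ij}$ in place of $D_{ij}$.

\begin{lem}\label{lem:rot}
There are $C,\varepsilon>0$, depending only on $\alpha$, such that for all $\bm R_i$,
\[
 \Var_O(P_rH_\pm)\le C\bar\Lambda,\qquad \Pr\nolimits_O(\Lambda_r<\varepsilon\bar\Lambda)\le a/2 .
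\]
\end{lem}
\begin{proof}
Write $H=H_\pm$, so that $|H'|\le C/b$ and $|H''|\le C/b^2$. Fix all rotations except $\bm O_i$. Then $P_rH$ is the average of
\[
 f(\bm u)=\E_{\bm Y}H(\|\bm R_i\bm u+\bm Y\|^2)
\]
over the unit sphere of a uniformly random $\ell_i$-dimensional subspace of $\R^{4\ell_i}$. Here $\bm Y$ is the symmetric contribution of the other samples to \eqref{eq:ref}.

On the sphere of $\R^n$, the values of a function at a uniformly random orthogonal pair have correlation at most $1/(n-1)$. Indeed, the spherical Radon transform annihilates odd harmonics, and its eigenvalue at degree $2j$ has modulus $\prod_{l=1}^j(2l-1)/(n+2l-3)$ \citep[Section~3.4]{Groemer}. By Jensen's inequality, the variance of the subspace average is at most that of the average over a random orthonormal basis. It is therefore at most $2\Var f(\bm u)/\ell_i$.

By the symmetry of $\bm Y$ and Taylor's formula,
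\[
 |f(\bm u)-\E_{\bm Y}H(\|\bm R_i\bm u\|^2+\|\bm Y\|^2)|
 \le Cb^{-2}\E_{\bm Y}(\bm Y^\top\bm R_i\bm u)^2 .
\]
The last expectation is a sum of one term for each $j\ne i$. By Jensen's inequality and spherical fourth moments, term $j$ has $L^2$ norm at most $3\bar D_{ij}$ over $\bm u$ and $\bm O_j$. Moreover, if $\bm B$ is the traceless part of $\bm R_i^\top\bm R_i$ and $n=4\ell_i$, then
\[
 \Var\|\bm R_i\bm u\|^2=\frac{2\|\bm B\|_{\mathrm F}^2}{n(n+2)}
 \le\frac{2\|\bm B\|_{\mathrm F}^2}{(n-1)(n+2)}=2\bar D_{ii}.
\]
Hence the expected conditional variance of $P_rH$ is at most
\[
 \frac C{\ell_i}\Big\{\frac{\bar D_{ii}}{b^2}+\frac{(\sum_j\bar D_{ij})^2}{b^4}\Big\}.
\]
Summing over $i$ by the Efron--Stein inequality proves the first assertion.

For the second, write $\bm x_i=\bm R_i\bm u$. Given $\bm u$, the product $\bm x_i^\top\bm y_j$ is distributed as $\sigma(\bm u)$ times a standardized coordinate of a uniform unit vector in dimension at least three. Such coordinates have uniformly bounded densities. Up to a constant factor, $\sigma(\bm u)^2$ equals $\|\bm R_j^\top\bm R_i\bm u\|^2$ if $j\ne i$, and $\|\bm B\bm u\|^2\|\bm u\|^2-(\bm u^\top\bm B\bm u)^2$ if $j=i$. These polynomials are homogeneous of degree at most four. Multiplying $\bm u$ by an independent Gaussian radius and applying \eqref{eq:CW} gives $\Pr_O\{\sigma(\bm u)^2<x\bar D_{ij}\}\le Cx^{1/4}$. Thus $\Pr_O(D_{ij}<x\bar D_{ij})\to0$ as $x\downarrow0$, uniformly in the data and sample sizes.

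If nonnegative variables satisfy $\Pr(Y_j<xy_j)\le\delta$ for given numbers $y_j\ge0$, Markov's inequality gives
\[
 \Pr\Big(\sum_jY_j<\frac x2\sum_jy_j\Big)\le2\delta,
\]
whatever their dependence. Apply this first to the sums over $j$ in \eqref{eq:Lambda}, and then to the terms of $\Lambda_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
We show that \eqref{eq:range} holds after applying $\E_O$. The case $b=0$ is trivial. Let $\mathcal B$ be the event that $|P_rH-P_sH|>\eta$ for some $r,s$ and some $H\in\{H_-,H_+\}$. The blocks have the same law under the rotations, so Lemma~\ref{lem:rot} gives $\Pr_O(\mathcal B)\le C_0\bar\Lambda$.

Put $Y_r=w_r^0\chi_rg_r$. We claim that $\frac14\sum_rY_r\le\alpha$ outside $\mathcal B$. This is clear if all $\chi_r$ vanish. Otherwise all $P_rH_\pm$, and hence all $P_r\psi_{st}$, are within $4\eta=a/8$ of $\alpha$. It follows that $M\le a/8$ and $a/2\le g_r\le1-a/2$. For the index $r$ outside a maximizing triple, $w_r^0=1-8M/a$. By \eqref{eq:mean},
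\[
 \frac14\sum_rY_r\le\alpha+M-\frac14\cdot\frac{8M}a\cdot\frac a2=\alpha .
\]
This proves the claim, and so $\frac14\sum_r\E_OY_r\le\alpha+C_0\bar\Lambda$.

Let $\lambda=\min(1,L\varepsilon\bar\Lambda)$. Unless $\Lambda_r<\varepsilon\bar\Lambda$, we have $(1-L\Lambda_r)_+\le1-\lambda$. Lemma~\ref{lem:rot} therefore gives
\[
 \frac14\sum_r\E_O(w_rg_r)\le(1-\lambda)(\alpha+C_0\bar\Lambda)+\lambda a/2 .
\]
If $\lambda=1$, this is at most $\alpha$. Otherwise it is at most $\alpha+(C_0-L\varepsilon a/2)\bar\Lambda$, which equals $\alpha$ for $L=2C_0/(\varepsilon a)$. The same proof applies to $1-g_r$. Thus the masses in the preceding proof, averaged over the rotations, define a probability distribution. Rotations preserve the Gaussian law of the residuals, so $\E\ah=\alpha$ and \eqref{eq:final} still hold.

It remains to bound $\E(1-w_r)$, with $v=C/\nuF$ from Lemma~\ref{lem:F}. We have $\E(1-w_r^0)\le Cv$ and $\Pr(\mathcal G^c)\le Cv$ as before. On $\mathcal G$, the functions $H_\pm$ lie between the indicators of $\{Z>z(\alpha-2\eta)\}$ and $\{Z>z(\alpha+2\eta)\}$. Both sets have true mass within $9\eta/4$ of $\alpha$. Hence \eqref{eq:V} gives $\Pr(\chi_r=0,\mathcal G)\le Cv$.

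On $\mathcal G$, each of the intervals $[t_2,t_1]$ and $[t_{-1},t_{-2}]$ has true mass at least $\eta/2$. Lemma~\ref{lem:reg} then gives $b\ge c\sqrt A$. Gaussian moments give $\E D_{ii}=\tr(\Om_i^2)$ and $\|D_{ij}\|_2\le3\tr(\Om_i\Om_j)$, so
\[
 \E\Big(\sum_jD_{ij}\Big)^2\le9\{\tr(\Om_i\Om)\}^2\le9A\tr(\Om_i^2).
\]
Therefore $\E(\Lambda_r;\mathcal G)\le C/\nuF$. Together these bounds give $\E(1-w_r)\le C/\nuF$.
\end{proof}

\section{Power and optimality: proofs}\label{app:power}
\begin{proof}[Proof of Corollary~\ref{cor:power}]
For (i), put $z=Q$ in \eqref{eq:roc} and take expectations. The linear term vanishes because $\E G(Q)=\alpha$.

For (ii), Anderson's inequality says that a shift cannot increase the centered Gaussian probability of a ball about the origin. Conditioning on $Q$ proves unbiasedness. Now scale so that $A=1$, identify scores with their first coordinates, and let $F_{\bth}$ be the distribution function of $T$. Its variance is at least two. Suppose $F_{\bth}(q)\ge1-\beta_0$. On a neighbourhood of $q$ of fixed length, Lemma~\ref{lem:reg} bounds the first two derivatives of $F_{\bth}$ and $F_{\bm0}$, and bounds $F_{\bm0}'$ below. Thus $u\mapsto1-F_{\bth}\{F_{\bm0}^{-1}(1-u)\}$ has two bounded derivatives on a fixed neighbourhood of $\alpha$. This gives \eqref{eq:roc} there, with $|K_1|+K_2\le C_{\alpha,\beta_0}$. Elsewhere it holds after increasing $K_2$. The first bound follows as in (i).

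For arbitrary $\bth$, \eqref{eq:CW} and the lower bound on $F_{\bm0}'$ give $|F_{\bth}(t)-F_{\bth}(q)|\le C|G(t)-\alpha|^{1/2}$. Put $t=Q$ and apply Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Scale so that $A=1$, and write $\nu=\nuF$. Expectations without a subscript refer to the null law at the given covariances. The mixture has likelihood ratio $h(T)$, where
\[
 h(t)=e^{(t-\E T)/4}\big/\E e^{(T-\E T)/4}.
\]
The denominator lies between $1$ and an absolute constant, and $|q-\E T|\le C$.

\emph{Upper bound.} The average oracle power at level $u$ has derivative $h\{F_{\bm0}^{-1}(1-u)\}$. By Lemma~\ref{lem:reg}, this derivative is bounded and Lipschitz on a fixed neighbourhood of $\alpha$. Hence \eqref{eq:roc} holds for the mixture with $K_2\le C$. Theorem~\ref{thm:norm} gives $\mathcal R\le C/\nu$.

\emph{Lower bound.} Let $\phi^*=\one\{T>q\}$ and $S=\min(|T-q|,1)$. Since $\E\phi\le\alpha$,
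\begin{equation}\label{eq:NP}
 \mathcal R=\E\{(\phi^*-\phi)h(T)\}\ge\E\{|\phi^*-\phi|\,|h(T)-h(q)|\}\ge c\,\E(|\phi^*-\phi|S).
\end{equation}
We now find a nearby null law under which $\phi^*$ rejects too often. For a small constant $\varepsilon_0$, put
\[
 \Om_i'=\Om_i+\varepsilon_0\sqrt\nu\,\Om_i^2/m_i,\qquad \Om'=\sum_i\Om_i' .
\]
Then $\tr(\Om'-\Om)=\varepsilon_0/\sqrt\nu$.

Whiten all residuals and $\X_0$ with respect to the original covariances. Their new joint covariance is $\bm I+\bm E$, with $\bm E$ block diagonal and positive semidefinite. The residual blocks contribute $\varepsilon_0^2\nu\sum_i\tr(\Om_i^2)/m_i=\varepsilon_0^2$ to $\|\bm E\|_{\mathrm F}^2$. The block for $\X_0$ is
\[
 \bm B\operatorname{diag}(\varepsilon_0\sqrt\nu\,\Om_i/m_i)\bm B^\top,\qquad
 \bm B=\Om^{-1/2}(\Om_1^{1/2},\ldots,\Om_k^{1/2}).
\]
Since $\|\bm B\|_{\mathrm{op}}\le1$, we obtain $\|\bm E\|_{\mathrm F}^2\le2\varepsilon_0^2$. If $\mathcal L$ is the likelihood ratio of the new null law, then
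\[
 \E\mathcal L^4=\det(\bm I+\bm E)^{-3/2}\det(\bm I-3\bm E)^{-1/2}\le2
\]
for small $\varepsilon_0$. The density $\mathcal L^4/\E\mathcal L^4$ defines the centered Gaussian law with whitened covariance $(\bm I+\bm E)(\bm I-3\bm E)^{-1}$.

By Pinsker's inequality, this law and the laws with covariances $\bm I+s\bm E$, $0\le s\le1$, are within $C\varepsilon_0$ of the original law in total variation. Under each of them, the covariance of $\X_0$ lies between $\Om$ and $2\Om$. Fix $\varepsilon_0$ so that $C\varepsilon_0\le a/2$. Lemma~\ref{lem:reg} then shows that, under each of these laws, the density of $T$ lies between $c$ and $C$ on a fixed neighbourhood of $q$.

Let $\lambda_j\le2$ be the eigenvalues of $\Om+s(\Om'-\Om)$, and let $e_j\ge0$ be the diagonal entries of $\Om'-\Om$ in a corresponding eigenbasis. Differentiating the Gaussian expectation, and using the fact that a size-biased $\chi_1^2$ variable is $\chi_3^2$, gives
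\[
 \frac d{ds}\Pr\nolimits_s(T>q)=\sum_je_jf_j(q).
\]
Here $f_j$ is the density of the independent sum $T+\lambda_j\chi_2^2$. The lower bound on the density of $T$ near $q$ implies $f_j(q)\ge c$. Thus $\E(\phi^*\mathcal L)\ge\alpha+c/\sqrt\nu$, whereas $\E(\phi\mathcal L)\le\alpha$.

For $x>0$, H\"older's inequality now gives
\begin{align*}
 \frac c{\sqrt\nu}\le\E(|\phi^*-\phi|\mathcal L)
 &\le\E(\mathcal L;\,S\le x)+\{\E(|\phi^*-\phi|S)\}^{3/4}\{\E(\mathcal L^4S^{-3};\,S>x)\}^{1/4}\\
 &\le Cx+C\mathcal R^{3/4}x^{-1/2}.
\end{align*}
The last step uses \eqref{eq:NP} and the bound $\Pr(S\le y)\le Cy$ under both tilted laws. Letting $x\downarrow0$ excludes $\mathcal R=0$. Taking $x=\sqrt{\mathcal R}$ gives $\mathcal R\ge c/\nu$.
\end{proof}

\end{document}
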